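# What keeps a ball small? A short route to worst cases under tailored divergences

Claude

*Autonomous unpublished manuscript*

> Kruse, Schneider and Schweizer constructed divergences for moderately heavy-tailed reference models. Their balls contain power laws and still have a finite worst-case mean, attained by an explicit density. We prove this result using one tail estimate, the tangent inequality for convex functions and the intermediate value theorem. No duality theory is needed, and no integral is worked out for a particular distribution. The argument also bounds moments uniformly over each ball, whatever the regularity of the alternative models.

## 1. Introduction

A decision-maker who distrusts a model can maximize expected loss over a divergence ball around it. For Weibull or lognormal models the usual divergences serve this purpose poorly. Kullback-Leibler (KL) balls give an infinite worst case, while polynomial divergence balls contain no power laws. Kruse, Schneider and Schweizer (2015), henceforth KSS, resolve this with a divergence that depends on the reference model and on a moment parameter $\theta>1$.

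Their main result is spread over several statements:

- The divergence lies between the two classical ones (Proposition 4.3).
- It is finite for regular models with a $\theta$-th moment, and infinite for heavier power laws (Propositions 4.4 and 4.5).
- The worst case is finite and has an explicit density with two uniquely determined parameters (Proposition 5.1 and Corollary 5.2).

We prove all of these, under the same or weaker hypotheses.

The original proof has two separate strands. Power laws are excluded through a theorem on pseudo-regular variation of Buldygin et al. (2002) and an additional lognormal expansion. The worst case comes from the duality theory of Breuer and Csiszár (2016), whose hypotheses are checked by estimating an explicit integral for each family.

The other general treatments we know also rest on duality. Csiszár and Breuer (2015) use conjugates of convex integral functionals. Dommel and Pichler (2020) use Orlicz spaces, Lagrangian strong duality and an interchange theorem. In either framework, integrability still has to be verified for the divergence at hand. Tailored divergences are developed further by Kruse et al. (2019, 2021) and Jin et al. (2024). We know these three papers from their abstracts only, so our comparison of proofs does not extend to them.

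Our first simplification is to work with $G=(F')^{-1}$, where $F$ generates the divergence. Dropping one positive term from $F'$ gives an upper bound on $G$, and this bound makes a single integral finite. That integral yields both the exclusion of power laws and the integrability needed for the worst case. Our second simplification is to reach the worst case along a curve of models. The inequality that certifies optimality also forces this curve to hit the boundary of the ball.

The basic tools are classical. Bounding an expectation by a divergence through the Fenchel-Young inequality is standard; see Dommel and Pichler (2020), and Zhang et al. (2026) for a related bound under sub-Weibull tails. Our curve is the generalized exponential family of Breuer and Csiszár. Inequality (11) is a weak form of the Pythagorean identity in Csiszár and Breuer (2015, Lemma 3). Tuning a parameter until the radius is met is the familiar procedure for KL-divergence. We use none of these works as a black box.

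Section 2 fixes the setting. Section 3 describes the contents of the balls, Section 4 treats the worst case, and Section 5 concludes. The proofs are in the Appendix.

## 2. Concepts and Definitions

### 2.1. The Problem

The loss $X\ge 0$ has reference distribution $\nu$ with density $f=e^{-\varphi}$, which is positive for large $x$. For a model $\eta\ll\nu$ with density $g$, write $L=g/f$ and

$$D(\eta)=\int F(L)\,d\nu .$$

For other models put $D(\eta)=\infty$. Given a radius $\kappa>0$, the worst-case problem is

$$\sup\{E_\eta[X]: D(\eta)\le\kappa\}. \tag{1}$$

The generators $y\log y$ and $(y^\alpha-1)/(\alpha(\alpha-1))$ give KL-divergence $D^{KL}$ and polynomial divergence $D^\alpha$. We reserve $F$ and $D$ for the choice in Section 2.3. "Eventually" means for all sufficiently large arguments.

### 2.2. Classes of Distributions

Let $\Phi$ be positive, increasing, unbounded, strictly concave and twice differentiable on $[\bar x,\infty)$, where $\bar x>0$. Denote its inverse by $H$. We assume throughout that, for some $c_0>0$,

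$$\varphi(x)/\log x\to\infty \qquad\text{and}\qquad \Phi(c_0x)\le\varphi(x)\ \text{ eventually}. \tag{2}$$

The *class (ii)* of KSS requires in addition that $\varphi(x)/x\to0$ and that, for some $C_0>0$,

$$\varphi(x)\le\Phi(C_0x)\ \text{ eventually}. \tag{3}$$

Several results refer to the three cases of KSS, Proposition 4.5:

- **(P)** $H$ is pseudo-regularly varying, that is, $\limsup_{q\to1}\limsup_{u\to\infty}H(qu)/H(u)=1$.
- **(W)** $\nu$ is Weibull: $f(x)=\frac k\lambda(x/\lambda)^{k-1}e^{-(x/\lambda)^k}$ with $0<k<1$.
- **(L)** $\nu$ is generalized lognormal: $f(x)=\frac1{Zx}\exp\left(-\frac{|\log x-\mu|^r}{r\sigma^r}\right)$ with $r>1$.

In (W) and (L), any $\Phi$ as above is allowed. The *standard choices* $(x/\lambda)^k$ and $(\log x)^r/(r\sigma^r)$ satisfy (2) with $c_0=1$ and $c_0=e^{-\mu}$, respectively. We keep (3) separate because the standard lognormal choice violates it when $1<r<2$. Our exclusion and worst-case results do not need it.

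### 2.3. Divergence Measures

**Definition 2.1 (KSS).** Fix $\theta>1$. Put $\bar u=\Phi(\bar x)$, $\bar y=e^{\bar u}$ and $\psi=aH^\theta$, and let

$$F(y)=\begin{cases} y\log y, & 0\le y\le\bar y,\\ y\,\psi(\log y)+b, & y>\bar y.\end{cases}$$

The constant $a>0$ is determined by $\psi(\bar u)+\psi'(\bar u)=1+\bar u$, and $b$ by continuity of $F$.

## 3. What's in a ball: One Tail Estimate

We begin with three elementary inequalities.

**Lemma 3.1.** *$F'$ is a continuous, strictly increasing bijection from $(0,\infty)$ onto $\mathbb R$. Its inverse $G$ satisfies, for all $y\ge0$, $z\in\mathbb R$ and $w\ge\bar x$,*

$$z\,(y-G(z))\le F(y)-F(G(z)),\quad\text{with equality only if } y=G(z), \tag{4}$$

$$-1\le F(G(z))\le z\,G(z), \tag{5}$$

$$G(aw^\theta)\le e^{\Phi(w)}. \tag{6}$$

The next statement comprises Propositions 4.3 and 4.4 of KSS. It is the easy part of their result. We include it for completeness, with essentially their argument.

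**Proposition 3.2.** *Suppose that (3) holds.*

*(a) If $D^\alpha(\eta)<\infty$ for some $\alpha>1$, then $D(\eta)<\infty$. If $D(\eta)<\infty$, then $D^{KL}(\eta)<\infty$.*

*(b) Suppose that $g\le1$ eventually, that $g/f$ is bounded on compact subsets of $[0,\infty)$, and that $E_\eta[X^\theta]<\infty$. Then $D(\eta)<\infty$. This also holds for $\theta=1$.*

The converse direction contains the estimate on which everything else depends.

**Proposition 3.3.** *Assume (P), (W) or (L), and let $0<t<\theta$. Then*

$$J_t:=\int x^t\,G(x^t)\,d\nu(x)<\infty,$$

*and every model $\eta$ satisfies*

$$E_\eta[X^t]\le D(\eta)+1+J_t. \tag{7}$$

*In particular, $D(\eta)=\infty$ whenever $\liminf_{x\to\infty}x^{t+1}g(x)>0$.*

The last sentence is Proposition 4.5 of KSS. They point out that it says nothing about densities with oscillating tails. Inequality (7) covers those as well, and with $t=1$ it already shows that (1) is finite.

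## 4. Application to Worst-Case Analysis

For $\alpha_1\in\mathbb R$ and $\alpha_2>0$, put $x(u)=(F'(e^u)-\alpha_1)/\alpha_2$. KSS state their hypothesis through the integral

$$I(c)=\int_c^\infty e^u\,(\psi(u)+\psi'(u))\,(\psi'(u)+\psi''(u))\,f(x(u))\,du,$$

which is well defined when $c\ge\bar u$ and $x(c)>0$. They require that for every such pair $(\alpha_1,\alpha_2)$ some $I(c)$ is finite. A substitution, carried out in the Appendix, shows that this is the same as

$$\int(1+x)\,G(\alpha_1+\alpha_2x)\,d\nu(x)<\infty\qquad\text{for all }\alpha_1\in\mathbb R,\ \alpha_2>0. \tag{8}$$

**Proposition 4.1.** *Assume the hypothesis on $I(c)$, or equivalently (8). For every $\kappa>0$, problem (1) has a finite value and exactly one maximizer. Its density is*

$$g^{wc}(x)=(F')^{-1}(\alpha_1^{wc}+\alpha_2^{wc}x)\,f(x),\qquad \alpha_2^{wc}>0.$$

*The pair $(\alpha_1^{wc},\alpha_2^{wc})$ is the only one in $\mathbb R\times[0,\infty)$ for which this formula defines a probability density with divergence $\kappa$.*

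**Corollary 4.2.** *In each of the cases (P), (W) and (L), the hypothesis of Proposition 4.1 holds for every $\theta>1$.*

These are Proposition 5.1 and Corollary 5.2 of KSS. Their corollary covers (W) and (L) only.

### 4.1. Discussion

Two by-products come cheaply. Neither is needed for the results above.

KSS designed $F$ with the aim of making finite divergence equivalent to a finite $\theta$-th moment. Together with Proposition 3.2(b), and under its hypotheses, the first remark proves this equivalence in the cases it lists.

**Remark 4.3.** *In cases (P) and (W), and in case (L) with $r\ge2$, the moment $E_\eta[X^\theta]$ is bounded over each ball.*

The second remark shows that (6) loses only a constant factor, and it identifies the tail of $g^{wc}$.

**Remark 4.4.** *For the standard choices of $\Phi$,*

$$G(z)\sim e^{-1}\exp\Phi\big((z/a)^{1/\theta}\big)\qquad(z\to\infty).$$

This corrects the constants in Proposition 5.3 of KSS. There the factor $e^{-1}$ is absent, and the Weibull formula has $a\lambda$ in place of $a\lambda^\theta$. Their qualitative conclusion is unaffected.

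## 5. Conclusion

The behavior of the tailored divergences comes down to one comparison. For $t<\theta$, the likelihood ratio $G(x^t)$ grows no faster than $f(x)^{-\rho}$ for some $\rho<1$. Since $f^{1-\rho}$ still decays faster than every power, moments are bounded over each ball and all candidate worst cases can be normalized. Continuity then selects the candidate on the boundary, and the tangent inequality shows that it is optimal.

## Appendix A. Proofs

### A.1. Proofs of Section 3

**Proof of Lemma 3.1.** Since $\Phi$ is increasing and strictly concave, $\Phi'>0$. Hence $H$, and with it $\psi$, is positive, strictly increasing, convex, unbounded and twice differentiable. We have

$$F'(e^u)=\begin{cases}1+u,&u\le\bar u,\\ \psi(u)+\psi'(u),&u\ge\bar u,\end{cases}$$

which gives the first assertion. So $F$ is strictly convex, and (4) says that $F$ lies above its tangent at $G(z)$.

The minimum of $F$ is $F(1/e)=-1/e$, which gives the lower bound in (5). The upper bound is (4) with $y=0$.

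Finally, $F'(e^{\Phi(w)})\ge\psi(\Phi(w))=aw^\theta$. Applying $G$ gives (6). ∎

**Proof of Proposition 3.2.** (a) As $\psi$ is convex and strictly increasing, $\psi(u)\ge\varepsilon u$ eventually, for some $\varepsilon>0$. By (2) and (3), $\Phi(x)/\log x\to\infty$, so $\log\psi(u)=o(u)$. Therefore

$$\varepsilon\,y\log y+b\le F(y)\le y^\alpha+b\quad\text{eventually}.$$

All three generators are bounded on bounded sets, and both implications follow.

(b) For $x$ beyond some $R$ we have $L(x)\le e^{\varphi(x)}\le e^{\Phi(C_0x)}$. Hence $F(L(x))\le K+a(C_0x)^\theta L(x)$ for a constant $K$, and this bound is $\nu$-integrable. On $[0,R]$, the function $F(L)$ is bounded. The argument is unchanged for $\theta=1$. ∎

**Proof of Proposition 3.3.** Fix $s\in(t/\theta,1)$. We claim that for some $\rho<1$,

$$\Phi(x^s)\le\rho\,\varphi(x)\quad\text{eventually}. \tag{9}$$

In case (P), choose $q>1$ such that $H(qu)\le2H(u)$ eventually. For large $x$ we then have $H(q\Phi(x^s))\le2x^s\le c_0x$. Applying $\Phi$ and using (2) gives $q\Phi(x^s)\le\varphi(x)$.

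In cases (W) and (L), $\varphi$ is asymptotic to a positive multiple of $x^k$ and of $(\log x)^r$, respectively. By (2), $\Phi(x^s)/\varphi(x)\le\varphi(x^s/c_0)/\varphi(x)$ eventually. The right-hand side tends to $0$ in the first case and to $s^r<1$ in the second. This proves (9).

Eventually $x^t\le a(x^s)^\theta$. So (6) and (9) give

$$x^t\,G(x^t)\,f(x)\le x^t\,e^{\Phi(x^s)-\varphi(x)}\le x^t\,e^{-(1-\rho)\varphi(x)}\le x^{-2}$$

for large $x$, where the last step uses $\varphi(x)/\log x\to\infty$. As $x^tG(x^t)$ is locally bounded, $J_t<\infty$.

By (4) and (5),

$$z\,y\le F(y)+1+z\,G(z). \tag{10}$$

If $D(\eta)<\infty$, take $z=x^t$ and $y=L(x)$ and integrate against $\nu$ to obtain (7). Otherwise (7) is trivial. Finally, $\liminf x^{t+1}g(x)>0$ forces $E_\eta[X^t]=\infty$, and hence $D(\eta)=\infty$. ∎

### A.2. Proofs of Section 4

**Proof of Proposition 4.1.** We first translate the hypothesis. The map $u\mapsto x(u)$ increases to infinity. It is everywhere differentiable on $[\bar u,\infty)$ and, being monotone, is therefore locally absolutely continuous. Substituting $x=x(u)$ gives

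$$I(c)=\alpha_2\int_{x(c)}^\infty(\alpha_1+\alpha_2x)\,G(\alpha_1+\alpha_2x)\,f(x)\,dx.$$

The integrand in (8) is locally bounded, so the two hypotheses are equivalent.

*Step 1: a curve of models.* For $\alpha\in\mathbb R$ and $\beta\ge0$ consider

$$m(\alpha,\beta)=\int G(\alpha+\beta x)\,d\nu\qquad\text{and}\qquad\int F(G(\alpha+\beta x))\,d\nu.$$

If $n\ge1$ and $\alpha,\beta\le n$, then by (5) both integrands are bounded in absolute value by $1+n(1+x)G(n+nx)$. By (8) and dominated convergence, both integrals are finite and continuous in $(\alpha,\beta)$.

The function $m(\cdot,\beta)$ increases strictly from $0$ to $\infty$, so exactly one $A(\beta)$ satisfies $m(A(\beta),\beta)=1$. The function $A$ is continuous, because for each $\varepsilon>0$ the inequalities

$$m(A(\beta)-\varepsilon,\beta')<1<m(A(\beta)+\varepsilon,\beta')$$

hold at $\beta'=\beta$ and hence nearby.

Let $\eta_\beta$ be the model with likelihood ratio $G(A(\beta)+\beta x)$. Its mean $v(\beta)$ is finite by (8), and its divergence $d(\beta)$ is continuous in $\beta$. Moreover $d\ge-1$ by (5), and $d(0)=0$ since $\eta_0=\nu$.

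*Step 2: the tangent inequality.* Let $\beta>0$ and $D(\eta)<\infty$. Put $z=A(\beta)+\beta x$ and $y=L(x)$ in (4). Every term other than the non-negative term $\beta xL(x)$ is known to be $\nu$-integrable, so that term is integrable too. On integrating, the terms with $A(\beta)$ as a factor cancel, since both models have mass one. We obtain

$$\beta\,\big(E_\eta[X]-v(\beta)\big)\le D(\eta)-d(\beta),\quad\text{with equality only if }\eta=\eta_\beta. \tag{11}$$

*Step 3: the curve meets the boundary.* Suppose that $d$ never equals $\kappa$. Then $d<\kappa$ everywhere, by the intermediate value theorem. Apply (11), with parameter $1$, to the model $\eta_\beta$. This gives

$$v(\beta)\le v(1)+\kappa+1=:M\qquad\text{for all }\beta.$$

Now let $\eta$ be $\nu$ conditioned on $X>M+1$. Its likelihood ratio is bounded, so $D(\eta)<\infty$. Its mean exceeds $M+1$, so (11) gives $\beta\le D(\eta)+1$ for every $\beta>0$. This is impossible. Hence $d(\beta^*)=\kappa$ for some $\beta^*>0$.

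*Step 4: optimality and uniqueness.* By (11), every model $\eta\ne\eta_{\beta^*}$ with $D(\eta)\le\kappa$ has $E_\eta[X]<v(\beta^*)$. Thus $\eta_{\beta^*}$ is the unique maximizer, and we take $(\alpha_1^{wc},\alpha_2^{wc})=(A(\beta^*),\beta^*)$.

Any pair meeting the two conditions has the form $(A(\beta),\beta)$ with $d(\beta)=\kappa$, and so $\beta>0$. By the same argument, $\eta_\beta$ is the unique maximizer. Since $G$ is injective, $A(\beta)+\beta x=A(\beta^*)+\beta^*x$ for $\nu$-almost every $x$. As $\nu$ has a density, the two pairs coincide. ∎

**Proof of Corollary 4.2.** Pick $t\in(1,\theta)$. Eventually both $1+x$ and $\alpha_1+\alpha_2x$ are at most $x^t$. So (8) follows from $J_t<\infty$. ∎

This completes the proof of the main result.

### A.3. Proofs of Section 4.1

**Proof of Remark 4.3.** Use (10) with $z=a(\varepsilon x)^\theta$. By (6), it suffices to find $\varepsilon>0$ such that $\varphi(x)-\Phi(\varepsilon x)\ge(\theta+2)\log x$ eventually.

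In cases (P) and (W), take $\varepsilon=c_0/2$. As in the proof of (9), we get $q\Phi(\varepsilon x)\le\varphi(x)$ in the first case and $\Phi(\varepsilon x)\le\varphi(x/2)\sim2^{-k}\varphi(x)$ in the second. Either bound suffices by (2).

In case (L), take $\varepsilon=c_0e^{-B}$ with $B>\sigma^r(\theta+2)$. By (2) and convexity of the $r$-th power, eventually

$$\varphi(x)-\Phi(\varepsilon x)\ge\varphi(x)-\varphi(e^{-B}x)\ge B\sigma^{-r}(\log x-\mu-B)^{r-1}.$$

For $r\ge2$ this is eventually at least $(\theta+2)\log x$. ∎

**Proof of Remark 4.4.** For large $z$, put $u=\log G(z)$, so that $z=\psi(u)+\psi'(u)$. By convexity, $z=\psi(u+\tau)$ for some $\tau\in[0,1]$, and

$$\psi'(u)=\psi(u+\tau)-\psi(u)\le\tau\,\psi'(u+1).$$

For the standard choices, $\psi'(u)$ is a constant multiple of $u^{\theta/k-1}$ or of $u^{1/r-1}\exp(\theta\sigma(ru)^{1/r})$. In both cases $\psi'(u)/\psi'(u+1)\to1$, so $\tau\to1$. The claim follows from $u=\Phi((z/a)^{1/\theta})-\tau$. ∎

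## References

Breuer, T. and I. Csiszár (2016). Measuring distribution model risk. *Mathematical Finance* 26(2), 395–411. arXiv:1301.4832.

Buldygin, V. V., O. I. Klesov and J. G. Steinebach (2002). Properties of a subclass of Avakumović functions and their generalized inverses. *Ukrainian Mathematical Journal* 54.

Csiszár, I. and T. Breuer (2015). Almost worst case distributions in multiple priors models. arXiv:1506.01619.

Dommel, P. and A. Pichler (2020). Convex risk measures based on divergence. arXiv:2003.07648.

Jin, G., R. J. A. Laeven, D. den Hertog and A. Ben-Tal (2024). Constructing uncertainty sets for robust risk measures: A composition of φ-divergences approach to combat tail uncertainty. arXiv:2412.05234.

Kruse, T., J. C. Schneider and N. Schweizer (2015). What's in a ball? Constructing and characterizing uncertainty sets. arXiv:1510.01675.

Kruse, T., J. C. Schneider and N. Schweizer (2019). The joint impact of F-divergences and reference models on the contents of uncertainty sets. *Operations Research*, doi:10.1287/opre.2018.1807.

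Kruse, T., J. C. Schneider and N. Schweizer (2021). A toolkit for robust risk assessment using F-divergences. *Management Science* 67(10), 6529–6552.

Zhang, H., B. Li, W. Tian and Q. Sun (2026). Tail-aware information-theoretic bounds for LLM alignment under heavy-tailed rewards. arXiv:2604.10727.
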